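# Reweighted Taylor Models for System Level Synthesis: Stability Guarantees and Disturbance Limits for Fully Actuated Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fully actuated discrete-time systems whose nonlinearity is known only through its Taylor coefficients up to order $k$ and global, log-convex bounds $L_1,\dots,L_{k+1}$ on its derivatives. We multiply the coefficients by explicit scalar weights and build a system level synthesis controller on the resulting polynomial. The closed loop is input-to-state stable for disturbances and initial states of size up to $\tau=\frac2\pi\sum_{j\le k}L_j/L_{j+1}$, less an explicit remainder and the size of the terms left uncancelled. If $L_1>3/2+\sqrt2$, no deterministic causal controller with the same information, adaptive or not, can guarantee a bounded state beyond $\tau$ plus a remainder. Both remainders are of lower order when $\sum_j L_j/L_{j+1}$ diverges. When one constant bounds the partial derivatives in dimension $n$, the weights raise the asymptotic disturbance radius from $k/(en)$ to $2k/(\pi n)$. For $\tanh$ dynamics they turn a bounded radius into one that grows at least like $\log k$.

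## 1. Introduction

A nonlinear plant is often described by its Taylor expansion at an operating point, while disturbances can carry the state far from that point. A designer then needs to know how large a disturbance a model of given order can support.

System level synthesis (SLS) suits this question because it works with the maps from disturbances to states and inputs (Anderson et al., 2019; Ho, 2020). Conger, Li, Mazumdar and Brunton (2022) constructed finite impulse response SLS controllers for fully actuated polynomial systems. Conger, Vernon and Mazumdar (2022), cited below as CVM, applied them to the Taylor polynomial of a smooth plant. Their main theorem asserts input-to-state stability (ISS) for sufficiently large order $k$ when

$$\frac{MW^k}{(k+1)!}+lc(1-\alpha)<1. \tag{1}$$

Here $M$ bounds the partial derivatives, $W$ bounds the disturbance, and $lc(1-\alpha)$ measures the part of the dynamics that is not cancelled immediately.

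The Taylor polynomial is the most accurate model near the equilibrium. However, the tolerable disturbance is decided by the model error at the edge of the operating region. We show that the same coefficients can be used more effectively there, and we bound what any controller can do with them.

### 1.1 Contributions

All results assume full actuation, exact Taylor coefficients and global log-convex derivative bounds (Assumption 1).

Theorem 3 proves ISS for the SLS controller built on a reweighted Taylor polynomial of the same degree. With the derivative bounds of CVM in dimension $n$, its condition takes the form

$$n(W+\rho)\le \frac{2k}{\pi}-O\big(k^{1/3}\log^{2/3}k\big).$$

Here $\rho$ bounds the uncancelled terms, and $n$, $M$ and the gain of those terms are fixed. That gain need not be below one. Any proposed controller coefficients, such as the outputs of a neural network, can be rescaled online to meet the bounds on these terms.

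Theorem 6 is a converse for all deterministic causal controllers, valid when the Lipschitz bound exceeds $3/2+\sqrt2$. Under that hypothesis, the best possible disturbance radius tends to infinity with $k$ exactly when $\sum_jL_j/L_{j+1}=\infty$, and our controller then attains it to leading order (Corollary 7).

We also settle two points about the unweighted controller. If one constant bounds the derivatives of all positive orders, then at fixed $W$ and large $k$ it needs no restriction on $\alpha\in[0,1]$ (Proposition 5). On the other hand, inequality (1) by itself does not imply stability (Section 5.1).

**Organization:** Section 2 describes the plants and the controller. Section 3 constructs the weights and proves stability. Section 4 treats learned coefficients and proves the converse. Section 5 compares weighted and unweighted models on two plants.

### 1.2 Related Work

Robustness of nonlinear SLS to model error rests on the small-gain argument of Ho (2020), of which our Lemma 4 is a local version. Furieri et al. (2024) and Galimberti et al. (2025) give sufficient mismatch conditions for neural parameterizations; see Furieri et al. (2026) for a survey. Leeman et al. (2023) bound linearization errors within SLS, and Hoyos et al. (2026) transfer Lyapunov certificates from a Taylor model to the true system. These works give sufficient conditions for a chosen model. To our knowledge, the largest disturbance radius obtainable from finitely many Taylor coefficients has not been determined before.

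Our analytic tools come from quasianalytic function theory. Recovering a function from weighted Taylor sums goes back to Carleman (1926); see Kiro (2018) for later work. The Laplace transform and Poisson integral argument in Lemma 2 is also Carleman's. Matsaev and Sodin (2003) use it, together with an inverse Fourier construction like that in Lemma 8, to obtain sharp asymptotics for flat functions. Koehler and Wu (2025) give a recent quantitative version. The constant $2/\pi$ already occurs in the work of Hirschman (1950) on zeros, as discussed by Nazarov et al. (2004). We need finite-order versions of these estimates, with explicit weights and a remainder controlled uniformly in $k$, and we prove them in full.

The constant $3/2+\sqrt2$ and the interval-expanding adversary in Theorem 6 are due to Xie and Guo (2000), who treated Lipschitz plants. We realize that adversary by a smooth plant with prescribed derivative bounds and zero Taylor coefficients, and we find the disturbance size at which it can start.

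## 2. Preliminaries

Fix any norm $\|\cdot\|$ on $\mathbb R^n$ and an order $k\ge1$. The plant is

$$x_{t+1}=f(x_t)+u_t+w_t,\qquad x_t,u_t,w_t\in\mathbb R^n. \tag{2}$$

**Assumption 1.** *The disturbance satisfies $\|w_t\|\le W$. The map $f$ is $C^{k+1}$, $f(0)=0$, and for all $x,\xi\in\mathbb R^n$,*

$$\|D^jf(x)[\xi,\dots,\xi]\|\le L_j\|\xi\|^j,\qquad 1\le j\le k+1.$$

*The bounds $L_j>0$ are log-convex, meaning that the ratios $a_j=L_j/L_{j+1}$ are nonincreasing.*

We write

$$S=\sum_{j=1}^ka_j,\qquad \tau=\frac2\pi S,\qquad B=\Big(\sum_{j=1}^ka_j^3\Big)^{1/3},\qquad A_j=a_1\cdots a_j=\frac{L_1}{L_{j+1}},$$

with $A_0=1$. Note that $a_1\le B\le S$ and $B^3\le a_1^2S$.

The setting of CVM, which we call the *uniform class*, uses the norm $\|\cdot\|_\infty$ and the bounds $|\partial^pf_i|\le M$ for $1\le|p|\le k+1$. Their remainder estimate also uses order $k+1$. This class satisfies Assumption 1 with

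$$L_j=Mn^j,\qquad \tau=\frac{2k}{\pi n},\qquad B=\frac{k^{1/3}}n.$$

We impose no bound on $f$ itself. With such a bound, $u_t=0$ would already keep the state bounded.

### 2.1 Polynomial SLS Controller

We recall the controller of Conger, Li, Mazumdar and Brunton (2022), for a polynomial model $q$ with $q(0)=0$ and a horizon $T\ge1$. It estimates disturbances by

$$\hat w_0=x_0,\qquad \hat w_t=x_t-q(x_{t-1})-u_{t-1}\quad(t\ge1),$$

with $\hat w_t=0$ for $t<0$. It also stores an *uncancelled term* $v_{t-1}$, which is a polynomial without constant term in $\hat w_{t-1},\dots,\hat w_{t-T}$. Initially $v_{-1}=0$.

At time $t$, expand $q(\hat w_t+v_{t-1})$ into monomials. Let $G_j^{(m)}$ be those whose oldest variable belongs to $\hat w_{t-m}$. Choose coefficients $\alpha_j^{(m)}\in[0,1]$ and set

$$u_t=-\sum_{m<T}\sum_j\alpha_j^{(m)}G_j^{(m)}-\sum_jG_j^{(T)},\qquad v_t=\sum_{m<T}\sum_j(1-\alpha_j^{(m)})G_j^{(m)}. \tag{3}$$

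The coefficients may depend on everything observed up to time $t$. Once chosen, they are treated as numbers in later expansions. By induction, $x_t=\hat w_t+v_{t-1}$ and $u_t=v_t-q(x_t)$. The closed loop is therefore

$$x_t=\hat w_t+v_{t-1},\qquad \hat w_{t+1}=w_t+f(x_t)-q(x_t). \tag{4}$$

We say that the controller has *budget $(\gamma,\rho)$ up to radius $r$* if

$$\|v_t\|\le\min\Big\{\rho,\ \gamma\max_{0\le m<T}\|\hat w_{t-m}\|\Big\} \tag{5}$$

whenever $\|\hat w_s\|\le r$ for all $s\le t$. The choice $\alpha\equiv1$ has budget $(0,0)$.

## 3. Reweighted Polynomial Approximation of Nonlinear Dynamics

Let $p_k(x)=\sum_{j=1}^kH_jx^{\otimes j}$ be the Taylor polynomial of $f$ at $0$. Our model is

$$q(x)=\sum_{j=1}^k\lambda_jH_jx^{\otimes j}, \tag{6}$$

where the real weights $\lambda_j$ do not depend on the particular plant. They are built from the functions

$$\phi(z)=\frac2\pi\int_0^z\frac{\arctan\zeta}{\zeta}\,d\zeta,\qquad \Phi(z)=\exp\sum_{j=1}^k\phi(a_jz),\qquad \operatorname{Re}z>0.$$

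The series for $\arctan$ and the identity $\arctan z+\arctan(1/z)=\pi/2$ give

$$\phi(z)=\frac2\pi\sum_{m\ge0}\frac{(-1)^mz^{2m+1}}{(2m+1)^2}\quad(|z|\le1),\qquad \phi(z)=\log z+\phi(1/z). \tag{7}$$

Hence $\phi$ extends continuously to $\operatorname{Re}z\ge0$. The function $\operatorname{Re}\phi(z)-\log^+|z|$ is bounded there and vanishes on the imaginary axis. It follows that $|\Phi(z)|=O((1+|z|)^k)$. Since the $a_j$ are nonincreasing, we also have

$$|\Phi(i\omega)|=\prod_{j=1}^k\max\{1,a_j|\omega|\}=\max_{0\le j\le k}A_j|\omega|^j. \tag{8}$$

The maximum is attained at the index $N(\omega)=\#\{j:a_j|\omega|>1\}$.

The derivative $\phi'(z)=\frac2\pi\int_0^1(1+t^2z^2)^{-1}dt$ has negative imaginary part in the open first quadrant. So $\operatorname{Re}\phi(y+i\eta)$ increases with $|\eta|$. Together with $\arctan s\ge s-s^3/3$ for $s\ge 0$, and then (7), this gives

$$\operatorname{Re}\phi(y+i\eta)\ge\phi(y)\ge\max\Big\{0,\ \frac2\pi\Big(y-\frac{y^3}9\Big)\Big\},\qquad \operatorname{Re}\phi(z)\ge\log|z|. \tag{9}$$

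Given a radius $R>0$ and a parameter $y>0$, put $\sigma=1/R$ and $P_y(s)=\frac{y}{\pi(s^2+y^2)}$. Define

$$K(\omega)=\frac1{2\pi}\int_{\mathbb R}P_y(\eta-\omega)\,\frac{e^{(\sigma+y+i\eta)R}}{(\sigma+y+i\eta)\,\Phi(y+i\eta)}\,d\eta,$$

$$\lambda_j=1-j!\,\operatorname{Re}\int_{-1/a_j}^{1/a_j}\frac{K(\omega)\Phi(i\omega)}{(1+iR\omega)^j}\,d\omega. \tag{10}$$

**Lemma 2.** *Under Assumption 1, the model (6) with weights (10) satisfies $\|f(x)-q(x)\|\le\varepsilon\|x\|$ for $\|x\|\le R$, where*

$$\varepsilon=\frac{eL_1}{2a_1y}\exp\Big(Ry-\sum_{j=2}^k\phi(a_jy)\Big).$$

The Lagrange remainder uses only $L_{k+1}$. This estimate uses, at each frequency, whichever derivative bound is strongest.

**Proof.** By (9),

$$|\Phi(y+i\eta)|\ge a_1|y+i\eta|\exp\sum_{j\ge2}\phi(a_jy).$$

Since $\int P_y=1$ and $\int(y^2+\eta^2)^{-1}d\eta=\pi/y$, we obtain $\int|K|\le\varepsilon/L_1$.

Let $F\in C^{k+1}[0,\infty)$ be real, with $F(0)=0$ and derivatives of at most polynomial growth. Writing $z=\sigma+i\omega$ and $N=N(\omega)$, define

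$$g_F(\omega)=z^{-N}\int_0^\infty F^{(N+1)}(s)e^{-zs}ds,\qquad \mathcal E(F)=\operatorname{Re}\int_{\mathbb R}K(\omega)\Phi(i\omega)g_F(\omega)\,d\omega.$$

By (8), $|\Phi(i\omega)g_F(\omega)|\le A_N\int_0^\infty|F^{(N+1)}(s)|e^{-\sigma s}ds$. Thus $\mathcal E$ is a well-defined linear functional. Since $A_NL_{N+1}=L_1$,

$$|F^{(j)}|\le\mu L_j\ \ (1\le j\le k+1)\quad\Longrightarrow\quad|\mathcal E(F)|\le\mu\varepsilon R. \tag{11}$$

Suppose first that $F^{(j)}(0)=0$ for $j\le k$, and let $\Lambda$ be the Laplace transform of $F'$. Integration by parts gives

$$\Lambda(z)=z^{-j}\int_0^\infty F^{(j+1)}(s)e^{-zs}ds,\qquad 0\le j\le k,\quad \operatorname{Re}z>0.$$

Hence $g_F(\omega)=\Lambda(\sigma+i\omega)$. The case $j=k$ shows that $\Phi(\zeta)\Lambda(\sigma+\zeta)$ is bounded on $\operatorname{Re}\zeta\ge0$. It is continuous there and holomorphic inside, so it is the Poisson integral of its boundary values. Fubini's theorem and Laplace inversion now give

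$$\mathcal E(F)=\operatorname{Re}\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma+y}e^{zR}\,\frac{\Lambda(z)}z\,dz=F(R).$$

The integral converges absolutely because $k\ge1$.

For $F(s)=s^j$ with $1\le j\le k$, we have $g_F(\omega)=j!(\sigma+i\omega)^{-j}$ when $|\omega|\le1/a_j$, and $g_F(\omega)=0$ otherwise. So $\mathcal E(s^j)=(1-\lambda_j)R^j$. For general $F$, apply the previous paragraph to $F$ minus its Taylor polynomial. This yields

$$F(R)-\sum_{j=1}^k\lambda_jF^{(j)}(0)\frac{R^j}{j!}=\mathcal E(F). \tag{12}$$

Finally, let $\|x\|\le R$, let $\psi$ be a linear functional of norm one, and take $F(s)=\psi(f(sx/R))$. The hypothesis of (11) holds with $\mu=\|x\|/R$, and the left side of (12) equals $\psi(f(x)-q(x))$. Maximizing over $\psi$ proves the lemma. ∎

### 3.1 Stability Guarantee Under the Reweighted Approximation

For a gain $\gamma\ge0$, choose

$$\theta=\Big[\log\big(e(1+L_1)(1+\gamma)(S/B)^{3/2}\big)\Big]^{2/3},\qquad R=\tau-(1+\theta)B,\qquad y=\frac{2\sqrt\theta}B. \tag{13}$$

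Write $\bar w=\sup_t\|w_t\|$.

**Theorem 3.** *Let Assumption 1 hold, and let $\gamma,\rho\ge0$ satisfy*

$$W+\rho\le\frac2\pi\sum_{j=1}^k\frac{L_j}{L_{j+1}}-(2+\theta)B. \tag{14}$$

*Build the controller (3) on the model given by (6), (10) and (13), with any horizon $T$ and any coefficients that have budget $(\gamma,\rho)$ up to radius $W+B$. Then the closed loop is ISS in the following sense. For $\|x_0\|\le W+B$ and all $t\ge0$,*

$$\|x_t\|\le\min\Big\{R,\ (1+\gamma)\big(2^{-(t-T)/(T+1)}\|x_0\|+2\bar w\big)\Big\},\qquad \|u_t\|\le\rho+(L_1+1)\|x_t\|.$$

In the uniform class, condition (14) reads

$$n(W+\rho)\le\frac{2k}\pi-k^{1/3}\Big(2+\log^{2/3}\big(e(1+nM)(1+\gamma)k\big)\Big). \tag{15}$$

To compare with (1), suppose that every coefficient is at least $\alpha$ and that there are at most $c$ monomials per lag. Suppose also that, up to radius $W+B$, each monomial has norm at most $l$ times the largest norm of its arguments. Then we may take $\gamma=Tlc(1-\alpha)$ and $\rho=\gamma(W+B)$. A large value of $lc(1-\alpha)$ thus reduces the admissible $W$, but it is not required to be below one.

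The proof uses a small-gain estimate that applies to any polynomial model.

**Lemma 4.** *Suppose that $\|f(x)-q(x)\|\le\varepsilon\|x\|$ for $\|x\|\le R$, and that the controller has budget $(\gamma,\rho)$ up to radius $r$. Assume*

$$W+\varepsilon R\le r,\qquad r+\rho\le R,\qquad \varepsilon(1+\gamma)\le\tfrac12.$$

*Then the state bound of Theorem 3 holds whenever $\|x_0\|\le r$.*

**Proof.** Suppose $\|\hat w_s\|\le r$ for all $s\le t$, which is true for $t=0$. Then (4) and (5) give $\|x_t\|\le r+\rho\le R$ and $\|\hat w_{t+1}\|\le W+\varepsilon R\le r$. By induction these bounds hold at all times. Using (4) and (5) again,

$$\|x_t\|\le(1+\gamma)\max_{0\le m\le T}\|\hat w_{t-m}\|,\qquad \|\hat w_{t+1}\|\le\bar w+\tfrac12\max_{0\le m\le T}\|\hat w_{t-m}\|.$$

The second inequality gives $\|\hat w_t\|\le2^{-t/(T+1)}\|x_0\|+2\bar w$ by induction. Substituting this into the first completes the proof. ∎

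**Proof of Theorem 3.** We have $\theta\ge1$, and (14) implies $R>0$. By (9) and $a_1\le B$,

$$Ry-\sum_{j\ge2}\phi(a_jy)\le-\theta By+\frac2{9\pi}B^3y^3=-\Big(2-\frac{16}{9\pi}\Big)\theta^{3/2}\le-\theta^{3/2}.$$

Also $eL_1/(2a_1y)\le L_1B/a_1\le L_1\sqrt{S/B}$. The constant of Lemma 2 therefore satisfies

$$\varepsilon\le L_1\sqrt{S/B}\;e^{-\theta^{3/2}}\le\frac{B}{eS(1+\gamma)}.$$

Thus $\varepsilon(1+\gamma)\le1/2$ and $\varepsilon R\le B$. With $r=W+B$, condition (14) says exactly that $r+\rho\le R$. Lemma 4 gives the state bound. The input bound follows from $u_t=v_t-q(x_t)$ and $\|q(x_t)\|\le(L_1+\varepsilon)\|x_t\|$. ∎

Lemma 4 also applies to $q=p_k$, with $\varepsilon=L_{k+1}R^k/(k+1)!$. For small $k$ this can certify a larger radius than (14), and one should then keep the weights equal to one.

## 4. Optimizing the Controller

CVM choose the coefficients with a neural network trained on a control cost. Theorem 3 covers every such network with outputs in $[0,1]$, after one rescaling step.

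Let $\tilde\alpha_j^{(m)}$ be the outputs at time $t$, and let $\tilde v_t$ be the uncancelled term they would produce. Take the largest $\mu_t\in[0,1]$ for which $\mu_t\tilde v_t$ satisfies (5), and use

$$\alpha_j^{(m)}=1-\mu_t\big(1-\tilde\alpha_j^{(m)}\big).$$

This is again a controller of the form (3), and it has budget $(\gamma,\rho)$ up to every radius. Outputs that already satisfy (5) are unchanged. Under (14), stability therefore holds for all values of the network weights.

In the uniform class, the rescaling can be omitted if the order is large compared with $W$ and $T$.

**Proposition 5.** *Fix $n,M,W,T$. There is $k_0$ such that, for every $k\ge k_0$ and every plant in the uniform class of order $k$, the controller (3) with $q=p_k$ is ISS for $\|x_0\|_\infty\le W+1$ under every causal choice of coefficients in $[0,1]$.*

**Proof.** Define $b_{-1}=0$ and $b_m(s)=M\big(e^{n(s+b_{m-1}(s))}-1\big)$. In any coordinate of $v_t$, keep the monomials that involve only $\hat w_t,\dots,\hat w_{t-m}$. Replace their coefficients by absolute values and set every variable to $s\ge0$. We claim that the result is at most $b_m(s)$.

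These monomials arise from $\hat w_t$ and the monomials of $v_{t-1}$ in $\hat w_{t-1},\dots,\hat w_{t-m}$. The latter contribute at most $b_{m-1}(s)$, by induction on $m$. The claim follows because $0\le1-\alpha_j^{(m)}\le1$ and $\sum_{|p|\ge1}Ms^{|p|}/p!=M(e^{ns}-1)$.

The function $b_{T-1}$ is increasing and convex, and it vanishes at $0$. So the controller has budget $(\gamma,\rho)$ up to radius $r=W+1$, with $\rho=b_{T-1}(r)$ and $\gamma=\rho/r$. These numbers do not depend on $k$. For $R=r+\rho$ we have $Mn^{k+1}R^k/(k+1)!\to0$, so Lemma 4 applies for all large $k$. ∎

### 4.1 Tradeoffs

A controller could try to learn $f$ along the trajectory and so tolerate larger disturbances. We now bound what this can gain. A *causal controller* is any sequence of deterministic maps $u_t=\pi_t(x_0,\dots,x_t)$. The maps may depend on $W$, the $L_j$ and $H_1,\dots,H_k$. Put $L_*=3/2+\sqrt2$.

**Theorem 6.** *Let $L_1>L_*$. There is a constant $C$, depending only on $L_1$, with the following property. If $W\ge\tau+CB$, then for every causal controller there are a $C^\infty$ plant and a disturbance sequence satisfying Assumption 1, with $H_1=\dots=H_k=0$, for which the state starting at $x_0=0$ is unbounded. For the norm $\|\cdot\|_\infty$ and $L_j=Mn^j$, the plant can be taken in the uniform class.*

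The constant $L_*$ cannot be lowered when $n=1$. Xie and Guo (2000) show that, for $L<L_*$, a single feedback law keeps the state bounded for every scalar $L$-Lipschitz plant and every bounded disturbance.

Let $W_k^*$ be the supremum of the $W$ with the following property: for each list $H_1,\dots,H_k$, some causal controller keeps the state from $x_0=0$ bounded for all plants with these coefficients and all disturbances allowed by Assumption 1.

**Corollary 7.** *Let $L_1>L_*$, and let $\theta$ be given by (13) with $\gamma=0$. Then*

$$\tau-(2+\theta)B\le W_k^*\le\tau+CB.$$

*For a fixed infinite log-convex sequence $(L_j)$, the radius $W_k^*$ stays bounded if $\sum_ja_j<\infty$. Otherwise*

$$W_k^*\sim\frac2\pi\sum_{j=1}^k\frac{L_j}{L_{j+1}}\qquad(k\to\infty).$$

*For the uniform class with fixed $n,M$ and $nM>L_*$, the corresponding radius is $2k/(\pi n)+O(k^{1/3}\log^{2/3}k)$.*

The two bounds are Theorem 3 with $\alpha\equiv1$ and Theorem 6. The asymptotic statements follow from $a_1\le B\le a_1^{2/3}S^{1/3}$. Divergence of $\sum_j a_j$ is the Denjoy–Carleman condition for quasianalyticity.

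To prove Theorem 6, we first show that beyond distance $\tau$ the Taylor coefficients leave the plant essentially free.

**Lemma 8.** *Let $0<L_0<L_1$. There is $C_0$, depending only on $L_0$ and $L_1$, such that the following holds. For every $L_0$-Lipschitz $F_0:\mathbb R\to\mathbb R$ that vanishes on $[-\tau,\tau]$, there is $F\in C^\infty(\mathbb R)$ with*

$$F^{(j)}(0)=0\ \ (j\ge0),\qquad |F^{(j)}|\le L_j\ \ (1\le j\le k+1),\qquad |F-F_0|\le C_0B.$$

**Proof.** *Scaling.* Replacing $F_0(s)$ by $F_0(bs)/b$ and $L_j$ by $b^{j-1}L_j$ divides $a_j$, $\tau$ and $B$ by $b$, and preserves $L_0$ and $L_1$. We may therefore assume $B=\beta$, where $\beta\in(0,1]$ will be chosen in terms of $L_1/L_0$. It suffices to prove $|F-F_0|\le6L_0$, which gives $C_0=6L_0/\beta$.

Below, $\lesssim$ hides absolute constants, $\|\cdot\|_p$ is the $L^p(\mathbb R)$ norm, and $\hat g(\omega)=\int g(s)e^{-i\omega s}ds$. By Cauchy–Schwarz and Plancherel,

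$$\|g\|_1\lesssim\|\hat g\|_2+\|(\hat g)'\|_2. \tag{16}$$

*A multiplier close to one.* Set

$$E(\omega)=\frac{e^{i\tau\omega}}{\Phi(i\omega)}=\prod_{j=1}^kE_0(a_j\omega),\qquad E_0(s)=\exp\Big(\frac{2is}\pi-\phi(is)\Big).$$

We have $|E_0|\le1$ and $|E_0(s)-1|\le2|s|^3$. The second bound is immediate for $|s|\ge1$. For $|s|\le1$, (7) shows that the exponent is imaginary and has modulus at most $|s|^3$. Together with (8), this gives

$$|E(\omega)-1|\le2\beta^3|\omega|^3,\qquad A_j|\omega|^j|E(\omega)|\le1\quad(0\le j\le k). \tag{17}$$

Let $\chi(s)=s^{-2}|2/\pi-\phi'(is)|$. By (7), $\chi$ is bounded on $[-\frac12,\frac12]$, has only logarithmic singularities at $\pm1$, and is $O(s^{-2})$ at infinity. So $\chi\in L^2$, and $E$ is locally absolutely continuous. For $0<a\le1$, splitting the integral at $|a\omega|=1/2$ gives

$$\int\frac{\chi(a\omega)^2}{1+\omega^2}\,d\omega\le\pi\sup_{|s|\le1/2}\chi(s)^2+4a\|\chi\|_2^2\lesssim1.$$

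Put $X(\omega)=\sum_ja_j^3\chi(a_j\omega)$. Logarithmic differentiation and the triangle inequality in $L^2$ give

$$|E'|\le\omega^2X|E|,\qquad \big\|X/\sqrt{1+\omega^2}\big\|_2\lesssim\beta^3. \tag{18}$$

*The kernel.* Let $\kappa_0(s)=s^3e^{-s}/6$ for $s\ge0$, and $\kappa_0(s)=0$ otherwise. This is a probability density with mean $4$ and transform $V(\omega)=(1+i\omega)^{-4}$. Define real functions $\kappa$ and $h$ by

$$\hat\kappa=VE,\qquad \hat h=\frac{V(E-1)}{i\omega},$$

so that $h'=\kappa-\kappa_0$. By (17) and (18), both $V(E-1)$ and $\hat h$, and also their first derivatives, are bounded pointwise by a constant times $(\beta^3+X)/\sqrt{1+\omega^2}$. Hence (16) gives

$$\|\kappa-\kappa_0\|_1+\|h\|_1\lesssim\beta^3. \tag{19}$$

Since $|\Phi|\ge1$, the function $(1+z)^{-4}/\Phi(z)$ lies in the Hardy space $H^2$ of the right half-plane. By the Paley–Wiener theorem it is the Laplace transform of a function supported in $[0,\infty)$. So $\kappa$ is supported in $[-\tau,\infty)$. The same holds for $h$, which is integrable and constant to the left of $-\tau$.

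Next let $1\le j\le k$. By (17) and (18),

$$A_j|\omega|^j|E|\le a_j|\omega|\le\beta|\omega|,\qquad A_j|\omega|^j|E'|\le\omega^2X.$$

For $j\le2$ we have $jA_j|\omega|^{j-1}|E|\le2\beta$. For $j\ge3$, use (17) at index $j-3$ together with $(j-2)a_{j-2}^3\le\beta^3$:

$$jA_j|\omega|^{j-1}|E|\le j\,a_ja_{j-1}a_{j-2}\,\omega^2\le3\beta^3\omega^2.$$

These bounds show that $A_j(i\omega)^jVE$ and its derivative have $L^2$ norm $\lesssim\beta$. By (16),

$$A_j\|\kappa^{(j)}\|_1\lesssim\beta\qquad(1\le j\le k). \tag{20}$$

Using (19) and (20), fix $\beta$ so small that

$$\|\kappa\|_1\le L_1/L_0,\qquad \|h\|_1\le1,\qquad \|\kappa^{(j)}\|_1\le1/A_j\quad(1\le j\le k).$$

*Smoothing.* Let $F_+=F_0\mathbf 1_{[0,\infty)}$. Convolve it with a smooth probability density supported in $[0,1]$, and call the result $U$. Then $U$ is smooth, $L_0$-Lipschitz and supported in $[\tau,\infty)$, and $|U-F_+|\le L_0$.

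The function $\kappa*U$ is smooth and supported in $[0,\infty)$, so all its derivatives vanish at $0$. For $0\le j\le k$,

$$|(\kappa*U)^{(j+1)}|=|\kappa^{(j)}*U'|\le L_0\|\kappa^{(j)}\|_1\le L_{j+1}.$$

Moreover,

$$|\kappa*U-U|\le|\kappa_0*U-U|+|h*U'|\le4L_0+L_0.$$

Thus $|\kappa*U-F_+|\le6L_0$. Treat the negative half-line by reflection and add the two functions. Their supports meet at most at $0$, so the sum has all the required properties. ∎

**Proof of Theorem 6.** Choose a unit vector $\xi$ and a functional $\psi$ of norm one with $\psi(\xi)=1$. Put $W_0=\tau+B$ and $s_t=\psi(x_t)$. Following Xie and Guo (2000), we first construct an $L_*$-Lipschitz function $F_0$ and numbers $\zeta_t=\pm W_0$ for which the given controller fails on

$$x_{t+1}=F_0(s_t)\xi+u_t+\zeta_t\xi,\qquad x_0=0. \tag{21}$$

Set $F_0=0$ on $I_0=[-\tau,\tau]$. Let $I_t$ be the smallest interval containing $I_0$ and $s_0,\dots,s_t$. Write $d_0=0$, $d_t=|I_t|-|I_{t-1}|$ and $J_t=|I_t|-2W_0$.

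At time $t$, the input $u_t$ is determined by the states so far. If $d_t>0$, then $s_t$ lies at distance $d_t$ from $I_{t-1}$, and we may extend $F_0$ continuously to $I_t$ with slope $L_*$ or $-L_*$. Combining this choice with the sign of $\zeta_t$ gives two possible values of $s_{t+1}$ that are $2(L_*d_t+W_0)$ apart. This also holds when $d_t=0$. Select the value farther from the midpoint of $I_t$. Then

$$d_{t+1}\ge L_*d_t-\tfrac12J_t,\qquad J_{t+1}=J_t+d_{t+1}.$$

Since $J_0=-2B$, we have $d_1\ge B$ and $J_1\le(1+\sqrt2)d_1$. Whenever $J_t\le(1+\sqrt2)d_t$, the recursion gives

$$d_{t+1}\ge\Big(1+\frac1{\sqrt2}\Big)d_t,\qquad J_{t+1}\le(1+\sqrt2)d_t+d_{t+1}\le(1+\sqrt2)d_{t+1}.$$

So $d_t$ grows geometrically and $(s_t)$ is unbounded. Extend $F_0$ by a constant beyond $\bigcup_tI_t$ if necessary.

Now take $F$ from Lemma 8 with $L_0=L_*$, and define

$$f(x)=F(\psi(x))\,\xi,\qquad w_t=\big(\zeta_t+F_0(s_t)-F(s_t)\big)\xi.$$

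This plant satisfies the derivative bounds and has zero Taylor coefficients. The disturbance satisfies $\|w_t\|\le\tau+(1+C_0)B$. Under the given controller, (2) has the same trajectory as (21). This proves the theorem with $C=1+C_0$.

For the uniform class, take $\xi=(1,\dots,1)^\top$ and $\psi(x)=\frac1n\sum_ix_i$. Then $|\partial^pf_i|\le L_{|p|}n^{-|p|}=M$ for $1\le|p|\le k+1$. ∎

## 5. Examples

The following examples show that the unweighted controller actually diverges in the range that the weights add. In both, $\alpha\equiv1$, $x_0=0$ and $M>0$ is fixed. The unweighted loop is then $x_{t+1}=f(x_t)-p_k(x_t)+w_t$.

### 5.1 Sinusoidal Coupling

Let $f(x)=M\sin(x_1+\dots+x_n)\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$. This plant lies in the uniform class for every $k$.

Let $N$ be the smallest odd integer above $k$. For $s\ge0$, the absolute Taylor remainder of the sine is $D_N(s)$, where

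$$D_3(s)=s-\sin s,\qquad D_{N+2}(s)=\int_0^s(s-r)D_N(r)\,dr.$$

Each $D_N$ is nonnegative and nondecreasing, so $D_{N+2}\le s^2D_N/2$. Also $D_N+D_{N+2}=s^N/N!$. Hence

$$D_N(s)\ge\frac{s^N}{N!\,(1+s^2/2)}.$$

Fix $\delta>0$. For large $k$, Stirling's formula gives $nMD_N(s)\ge2s$ for all $s\ge(1+\delta)k/e$. Suppose $nW\ge(1+\delta)k/e$, and apply the single impulse $w_0=W\mathbf 1$. The sum of the state coordinates then at least doubles in magnitude at every later step.

Conversely, Lemma 4 certifies the unweighted controller for $nW\le(1-\delta)k/e$ and large $k$. Its radius over the uniform class is therefore asymptotic to $k/(en)$. By (15), the weights enlarge it by the asymptotic factor $2e/\pi\approx1.73$.

For instance, take $n=2$, $W=0.3k$ and $k$ large. Inequality (1) holds because $0.3e<1$, yet the unweighted loop diverges because $0.6>1/e$. The reweighted loop is ISS because $0.6<2/\pi$.

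### 5.2 Hyperbolic Tangent

Let $n=1$ and $f(x)=M\tanh x$. We use the expansion $\tanh x=\sum_{m\ge0}2x/(x^2+b_m^2)$, where $b_m=(m+\frac12)\pi$. With $N=\lceil k/2\rceil$ and $|x|\ge\pi/2$, it gives

$$|f(x)-p_k(x)|=M\sum_{m\ge0}\frac{2|x|}{x^2+b_m^2}\Big(\frac{|x|}{b_m}\Big)^{2N}\ge\frac{4M|x|}{\pi^2}\Big(\frac{2|x|}\pi\Big)^{2N-2}.$$

For any fixed $W>\pi/2$ and all large $k$, the right side is at least $2|x|$ on $|x|\ge W$. A single impulse of size $W$ then makes the unweighted loop diverge.

For $0<r<\pi/2$, we have $|f'(z)|\le M/\cos^2r$ on the strip $|\operatorname{Im}z|\le r$. By Cauchy's estimate, Assumption 1 holds with

$$L_j=\frac{M(j-1)!}{r^{j-1}\cos^2r},\qquad a_j=\frac rj.$$

Here $B$ is bounded and $\tau=\frac{2r}\pi\log k+O(1)$. Given $\delta>0$, choose $r$ close enough to $\pi/2$. Theorem 3 then gives ISS for $W=(1-\delta)\log k$ and all large $k$. The reweighted controller thus tolerates any fixed disturbance size at high enough order, using the same Taylor coefficients.

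## 6. Conclusion and Outlook

For fully actuated plants with global log-convex derivative bounds, reweighting the Taylor coefficients gives an SLS controller that is ISS for disturbances up to $\frac2\pi\sum_{j\le k}L_j/L_{j+1}$, less an explicit remainder and the budget for uncancelled terms. When $L_1>3/2+\sqrt2$ and the series diverges, no deterministic causal controller with the same information does better to leading order.

The improvement is asymptotic in $k$, and we have not determined the second-order term of $W_k^*$. Other open questions are the optimal radius for $n\ge2$ when $L_1\le3/2+\sqrt2$, the effect of errors in the Taylor coefficients, and the extension to underactuated plants.
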